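# The Doubly Logarithmic Cost of Saturated Preferences in Large Language Model Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployment policy for a large language model (LLM) is often chosen by asking a judge to compare responses. Hu et al. (2026) study this problem under a linear Bradley–Terry model, and the cost of their procedure grows exponentially in the assumed bound $S$ on score differences. We determine how far this dependence can be improved. For $K$ policies with $d\ge3$ features, optimality gap $\Delta\le 1$, and true score range $R\le S$, the worst-case coefficient of $\log(1/\delta)$ in the sample size is, up to absolute constants,
$$\frac{d}{\Delta^2}+\min\{\log K,\ \log R,\ \log\log S\}.$$
The exponential factor can thus be replaced by an additive, doubly logarithmic term, and an example with three features shows that this term cannot be removed. At a fixed risk level $\delta$, the cost is much larger. For $d\ge4$ and $S\ge d^4$, every valid experiment needs $\Omega(\min\{K,R/\log R,d\log S\})$ comparisons on some instance with gap at least one. An adaptive experiment matches this term up to logarithmic factors in $K/\delta$.

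## 1. Introduction

An organization that deploys an LLM must settle on a system prompt, guardrails, and decoding parameters. Each combination is a *policy*, and policies are usually evaluated by showing two responses to a judge. Comparisons are costly, so the number needed to identify the best policy matters in practice.

Hu et al. (2026) formulate this task as an adaptive simulation experiment. In their structured policy space, scores are linear in known features and the judge follows the Bradley–Terry model. The parameter has norm at most $B$, and feature differences have norm at most $L$. Their procedure, LLM-PO, matches a surrogate of the information-theoretic bound up to a factor that is exponential in $BL$. This factor comes from *saturation*: when one policy almost always beats another, the outcome says little about the size of their score difference.

Finding the true cost of saturation raises three difficulties.

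1. **Free choice of pairs.** An experiment may compare poor policies with one another, so a hard instance must make every pair uninformative at once.
2. **Distant alternatives.** Once comparisons saturate, the most confusing parameters can be far from the truth, where Fisher information does not describe them.
3. **Unbounded evidence.** One comparison can carry arbitrarily large Kullback–Leibler (KL) divergence. An instance that is hard at a fixed risk level may therefore have a small asymptotic cost.

Our contributions are as follows.

- We construct an instance with three features whose characteristic time is of order at least $\log\log(BL)$, although every gap exceeds one (Theorem 1).
- We prove a matching upper bound for all instances (Theorem 2). This gives the worst-case characteristic time up to absolute constants, jointly in all five parameters (Corollary 1).
- We prove a larger lower bound at a fixed risk level (Theorem 3). Without a known bound on the parameter, it is nearly linear in the true score range, even with four features.
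- We design an experiment showing that this second bound is tight up to logarithmic factors (Theorem 4).

### 1.1. Literature Review

**Fixed-Confidence Selection.** Characteristic times, and procedures that attain them, go back to Chernoff (1959) and Garivier and Kaufmann (2016). Goldberger and Rudi (2026) attain the characteristic time for pairwise comparisons with one utility per item. Saad et al. (2026) give finite-sample bounds for the unstructured Condorcet problem. We ask how large the characteristic time can be under a linear model.

**Saturation in Preference Learning.** Logistic models involve an inverse curvature $\kappa$ that is exponential in the score range (Faury et al. 2020, Jun et al. 2021). Recent regret bounds for dueling bandits confine $\kappa$ to an additive term, which in the linear case is $\kappa d^3$ in Ben Yahmed et al. (2026) and $\kappa^2d^2B^2$ in Zhang et al. (2026). Chen et al. (2025) find a near-optimal contextual policy with a sample size proportional to the eighth power of the range bound. These papers treat other or more general problems. To our knowledge, the correct dependence on the range for best-policy identification was not known.

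**Learning from Comparison Queries.** The closest techniques are those of Kane et al. (2017), who classify points using noiseless label and comparison queries. They prove an upper bound logarithmic in the inverse margin and a lower bound linear in the number of points in $\mathbb R^3$. We use three of their ideas: a packing argument on sums of consecutive differences, a leave-one-out argument, and alternatives that move one point while preserving the order of the rest. The harmonic construction and the doubly logarithmic law have no counterpart there, since they come from the size of the logistic KL divergence.

Section 2 states the model. Section 3 gives the data requirements, Section 4 gives experiments that attain them, and Section 5 concludes. All proofs follow the references.

## 2. Policy Optimization in a Structured Space

Each policy $i$ has a known feature vector $x_i\in\mathbb R^d$, and $z_{ij}:=x_i-x_j$. An unknown parameter $\theta_\star$ lies in a known set $\Theta$ and gives the scores $r_i=\theta_\star^\top x_i$. A comparison of $i$ with $j$ favors $i$ with probability $\sigma(r_i-r_j)$, independently of the past, where $\sigma(u)=1/(1+e^{-u})$.

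Let $\Theta^\circ$ be the set of $\theta\in\Theta$ with a unique best policy $i^\star(\theta)$. We assume $\theta_\star\in\Theta^\circ$ and write $i^\star=i^\star(\theta_\star)$. An experiment chooses pairs adaptively, stops after $\tau$ comparisons, and returns a policy $\hat i_\tau$.

**Definition 1.** An experiment is *$\delta$-PAC* if $\mathbb P_\theta(\tau<\infty,\ \hat i_\tau\ne i^\star(\theta))\le\delta$ for every $\theta\in\Theta^\circ$.

Let $\mathcal P$ be the set of pairs and $\Omega$ the probability simplex on $\mathcal P$. With $\mathrm{kl}$ the Bernoulli KL divergence, put
$$D(u,v)=\mathrm{kl}(\sigma(u),\sigma(v)),\qquad D_{ab}(\theta)=D(\theta_\star^\top z_{ab},\theta^\top z_{ab}).$$
We assume that $\mathrm{Alt}=\{\theta\in\Theta^\circ:i^\star(\theta)\neq i^\star\}$ is nonempty. The *characteristic time* $\mathcal T^\star$ is defined by
$$\frac1{\mathcal T^\star}=\sup_{\omega\in\Omega}\ \inf_{\theta\in\mathrm{Alt}}\ \sum_{(a,b)\in\mathcal P}\omega_{ab}D_{ab}(\theta).$$
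Every $\delta$-PAC experiment with $\delta<1/2$ satisfies $\mathbb E[\tau]\ge\mathcal T^\star\,\mathrm{kl}(\delta,1-\delta)$ (Garivier and Kaufmann 2016; Hu et al. 2026, Theorem 1).

**Definition 2.** Let $3\le d\le K$, $0<\Delta\le1$, and $16\le R\le S\le\infty$, with $R$ finite. The class $\mathcal I=\mathcal I(K,d,\Delta,R,S)$ consists of the instances with at most $K$ policies and at most $d$ features such that:

- (A1) $r_{i^\star}-r_i\ge\Delta$ for all $i\ne i^\star$;
- (A2) $|r_i-r_j|\le R$ for all $i,j$;
- (A3) $|\theta^\top z_{ij}|\le S$ for all $\theta\in\Theta$ and all $i,j$.

A *ball instance* is one in which $\Theta$ is the Euclidean ball of radius $B$ about the origin, $\|\theta_\star\|_2<B$, $\|z_{ij}\|_2\le L$, and $BL\le S$.

Thus $R$ is the actual score range, and $S$ is the range that the experimenter must allow for. Ball instances satisfy the assumptions of Hu et al. (2026). Our lower bounds use only ball instances, while our upper bounds hold on all of $\mathcal I$.

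Throughout, $H_n=\sum_{k=1}^n1/k$, logarithms are natural, and $c,C$ denote positive absolute constants.

**Remark 1.** The exponential factor in LLM-PO is paid on every instance. Its stopping statistic is at most $\frac12\hat\theta_t^\top\nabla_t\hat\theta_t$ by Cauchy–Schwarz, where $\nabla_t$ is the regularized Hessian. This is at most $t/4+B^2/2$, because $u^2\sigma'(u)\le1/2$ and the regularization weight is at most one. Its threshold is at least $8\log(1/\delta)/\sigma'(BL)$. Hence it cannot stop before time $32e^{BL}\log(1/\delta)-2B^2$.

## 3. Worst-Case Data Requirements

In this section, we determine the worst-case characteristic time and then turn to a fixed risk level.

### 3.1. Vanishing Risk Level

We begin with the example. Fix $N\ge1$, and let $A=8N$ and $G=4(N+1)\sqrt N\log A$. Define
$$x_k=-\sqrt k\,(1,A^k,A^{2k})\quad(k=0,\dots,N),\qquad\theta_\star=(G,0,0),\tag{1}$$
and let $\Theta$ be the ball of radius $B=2G$. Policy $0$ is the best.

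**Theorem 1.** *Instance (1) has gap at least one and score range $4N(N+1)\log(8N)$. It satisfies $\log(BL)=O(N\log(8N))$ and*
$$\mathcal T^\star\ge H_N/11.$$

For each $j$, the proof uses an alternative that lifts policy $j$ to the top and keeps the other policies in order. Comparing $j$ with a better policy gives information of order at most $j$ against this alternative, which suggests a budget of order $1/j$. The square-root profile in (1) prevents any pair from refuting many alternatives at once, so the budgets add up to a harmonic sum.

The next theorem shows that no instance is substantially harder.

**Theorem 2.** *Every instance in $\mathcal I$ satisfies*
$$\mathcal T^\star\le\frac{400\,d}{\Delta^2}+80\big(1+\log\min\{K,\ R,\ 26\,d\log S\}\big).$$

The two logarithms have different sources. Comparisons between policies of similar score reduce the problem, at cost $O(d/\Delta^2)$, to a ladder of well-separated policies. Ruling out the first $N$ rungs costs only $O(H_N)$. All later rungs can then be ruled out together once $N$ is of order $d\log S$. This last step rests on the following version of the packing argument of Kane et al. (2017).

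**Lemma 1.** *Let $M$ be an $m\times m$ matrix of rank at most $d$ with entries in $[-S,S]$, where $\max\{m,16\}\le S<\infty$. If $|M_{ss}|\ge1+\sum_{k<s}|M_{sk}|$ for every $s$, then $m\le5d\log S$.*

**Corollary 1.** *Let $\Lambda=\min\{\log K,\log R,\log\log S\}$. Then*
$$c\Big(\frac d{\Delta^2}+\Lambda\Big)\le\sup_{\mathcal I}\mathcal T^\star\le C\Big(\frac d{\Delta^2}+\Lambda\Big),$$
*and the lower bound is achieved by a ball instance.*

**Remark 2.** Three features are necessary for the term $\Lambda$. With two features, the vectors $z_{i^\star i}$, $i\ne i^\star$, lie in an open half-plane, so all are nonnegative combinations of two of them. Every alternative reverses one of these two comparisons. Splitting the budget between them gives $\mathcal T^\star\le2/D(\Delta,0)\le24/\Delta^2$.

### 3.2. Fixed Risk Level

The characteristic time rewards comparisons with very large KL divergence. At a fixed risk level, such a comparison must still be made at least once. This leads to a different law.

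**Theorem 3.** *Let $d\ge4$ and $S\ge d^4$. There is a ball instance in $\mathcal I$, with gap at least one, on which every $\delta$-PAC experiment with $\delta\le1/4$ satisfies*
$$\mathbb P\Big(\tau>c\min\Big\{K,\ \frac R{\log R},\ d\log S\Big\}\Big)\ge\frac13 .$$

In particular, suppose that no bound on the parameter is known. With four features and a score range of order $K\log K$, an experiment may need a number of comparisons proportional to $K$. The features then save at most a constant factor over a knockout tournament.

## 4. Adaptive Simulation Experiments

In this section, we describe an experiment for a fixed risk level and then state the guarantees that match Section 3. The experiment uses $\Theta$ and $\delta$, but neither $\Delta$ nor $R$. Let $\delta\le1/4$ and $\ell=\log(K/\delta)$.

### 4.1. Score Estimation

We use two estimators of a score difference. Let $[u]$ denote $u$ clipped to $[-10,10]$. A *test* of $(a,b)$ makes $O(\ell)$ comparisons and returns the clipped empirical log-odds $\hat u_{ab}=-\hat u_{ba}$. We set $\hat u_{aa}=0$. Each pair is tested at most once, and the result is reused. A parameter $\theta\in\Theta$ is *consistent* if $|\hat u_{ab}-[\theta^\top z_{ab}]|\le1/2$ for every pair tested so far.

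A *measurement* of $(a,b)$ uses inverse binomial sampling (DeGroot 1959). Compare the pair until $a$ wins, and let $X$ count its losses. Then compare the pair until $a$ loses, and let $X'$ count its wins. Return $Y=H_{X'}-H_X$.

**Lemma 2.** *A measurement satisfies $\mathbb E[Y]=r_a-r_b$. If $|r_a-r_b|\le15$, then $Y$ is sub-Gaussian and the number of comparisons used is sub-exponential, both with absolute constants.*

Tests are used to build a *ladder* on a set of policies. A ladder is an ordered list of *anchors*, best first, and policies are inserted one at a time by binary search. If a probed anchor $a$ has $|\hat u_{ia}|\le3/2$, the search for $i$ ends with $a(i)=a$. Otherwise the search continues in the direction given by the sign of $\hat u_{ia}$. If no probed anchor is close, then $i$ becomes an anchor at the position found, and $a(i)=i$.

Consecutive anchors have always been tested against each other. Hence, under every consistent parameter,
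$$\text{consecutive anchors are in order with margin above }1,\quad\text{and}\quad|\theta^\top z_{i\,a(i)}|\le2.\tag{2}$$

### 4.2. Experiment Design

The experiment keeps a set $U$ of unresolved policies. A policy leaves $U$ when it is discarded or attached to an anchor of similar score.

**Ladder Selection**

**Step 1. Initialization:** Let $U$ contain all policies. For $m=2,4,8,\dots$, perform $\lceil C\ell\rceil$ rounds of Steps 2–4. Go to Step 5 as soon as $U$ is empty.

**Step 2. Sampling:** Draw a uniform subset $V\subseteq U$ of size $\min\{m,|U|\}$. Build a new ladder on $V$, and attach each $i\in V$ to $a(i)$.

**Step 3. Data collection:** For each $i\in V$ and each anchor $a\ne i$ at most five places from $a(i)$, test $e=(i,a)$. If $|\hat u_{e}|\le7/2$, let $\bar Y_e$ be the average of $\lceil C\ell\rceil$ new measurements.

**Step 4. Inference:** For each $i\in U\setminus V$ and each anchor $a$, find the minimum-norm representation $z_{ia}=\sum_e\alpha_ez_e$ over this round's measured pairs, if one exists. Attach $i$ to one anchor for which $\|\alpha\|_2\le1$ and $|\sum_e\alpha_e\bar Y_e|\le4$, if there is one. Otherwise, discard $i$ if it has the highest score under no consistent parameter. Remove all attached and discarded policies from $U$.

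**Step 5. Screening:** Build one ladder on the anchors of all rounds, and let $i_0$ be its top element. For an attached policy $i$, let $b(i)$ be the element of this ladder to which its anchor is assigned. Keep $i$ if $\hat u_{i_0b(i)}\le15/2$.

**Step 6. Selection:** For $k=1,2,\dots$, estimate $r_i-r_{i_0}$ for all kept $i$ to accuracy $2^{-k}$, with total error probability $\delta/(10k^2)$. Use least squares on new measurements from an approximately G-optimal design. Stop when one estimate exceeds all others by more than $2^{1-k}$, and return that policy.

### 4.3. Optimality Analysis

**Theorem 4.** *Ladder Selection is $\delta$-PAC. On every instance in $\mathcal I$, with probability at least $1-\delta$, it returns $i^\star$ and*
$$\tau\le C\,\frac d{\Delta^2}\log\frac{K\log(4/\Delta)}\delta+C\big(d+\min\{K,R,d\log S\}\big)\log^3\frac K\delta .$$

The minimum here exceeds the one in Theorem 3 by a factor of at most $2\log K$, since either $R\le K^2$ or $R/\log R>K$. The two theorems therefore identify the cost of saturation up to logarithmic factors in $K/\delta$.

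For a vanishing risk level, no logarithmic factor is lost. The following proposition uses the standard argument of Chernoff (1959) and Garivier and Kaufmann (2016). We include it because we need a constant that does not depend on $\Theta$.

**Proposition 1.** *For any features and any $\Theta$, there is a family of $\delta$-PAC experiments such that $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\le8\mathcal T^\star$ for every $\theta_\star\in\Theta^\circ$.*

Together with Corollary 1, this shows that the best possible worst-case coefficient of $\log(1/\delta)$ has order $d/\Delta^2+\Lambda$.

## 5. Conclusion

This paper determines the cost of saturated preferences in structured policy optimization. As the risk level vanishes, the exponential dependence on $BL$ can be reduced to an additive term of order $\log\log(BL)$, and no further. At a fixed risk level, the corresponding term is $d\log(BL)$, and it can be nearly linear in the true score range when no bound is known. The logarithmic factors in Theorem 4 are probably not optimal, and they matter when the number of policies is exponential in the number of features.

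# Proofs of Statements

## EC.1. Proof of Theorem 1

We first record the dual form of the characteristic time.

**Lemma EC.1.** *We have $1/\mathcal T^\star=\inf_\pi\max_{(a,b)\in\mathcal P}\mathbb E_\pi D_{ab}(\theta)$, where $\pi$ ranges over finitely supported distributions on $\mathrm{Alt}$.*

*Proof.* The inequality "$\le$" follows by averaging. Now let $\eta$ be the right-hand side. The convex hull of the vectors $(D_{ab}(\theta))_{ab}$, $\theta\in\mathrm{Alt}$, misses the open convex set $\{y:\max_{ab}y_{ab}<\eta\}$. A separating hyperplane has a nonnegative normal, which we scale to some $\omega\in\Omega$. Then $\sum\omega_{ab}D_{ab}(\theta)\ge\eta$ on $\mathrm{Alt}$. ∎

In instance (1), the scores are $r_k=-G\sqrt k$, and we may take $L=4\sqrt NA^{2N}$. This gives the claims about the gap, the range, and $BL$.

For $1\le j\le N$, let $\theta_j=\sqrt j\,(1,-2A^{-j},A^{-2j})$. Then $\|\theta_j\|_2<G$, and
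$$-\theta_j^\top x_k=f_j(k):=\sqrt{jk}\,(1-A^{k-j})^2 .$$
Under $\theta_j$, policies $0$ and $j$ tie and all others are strictly worse. Slightly decreasing the first coordinate makes $j$ the unique best policy, so $\theta_j$ lies in the closure of $\mathrm{Alt}$. Give $\theta_j$ the mass $1/(jH_N)$. By Lemma EC.1 and continuity, it suffices to prove
$$\sum_{j=1}^N\frac{D_{ab}(\theta_j)}j\le11\qquad\text{for all }0\le a<b\le N.\tag{EC.1}$$

Fix $a<b$. The true margin is $u=G(\sqrt b-\sqrt a)\ge G/(2\sqrt N)=2(N+1)\log A$. The margin under $\theta_j$ is $v_j=f_j(b)-f_j(a)$, and $|v_j|\le NA^{2N}$. KL divergence is at most cross-entropy, so
$$D(u,v_j)\le\log(1+e^{-v_j})+\sigma(-u)v_j\le\log(1+e^{-v_j})+\frac1{64N}.$$
The last term contributes at most $1/64$ to (EC.1). We bound the first term in three cases.

*Case $j=b$.* Here $v_j=-f_b(a)\ge-b$. The contribution is at most $(b+\log2)/b\le2$.

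*Case $j>b$.* Here $f_j(b)\ge\sqrt{jb}\,(1-2/A)$ and $f_j(a)\le\sqrt{ja}$. Since $A\ge8b$,
$$v_j\ge\sqrt j\Big(\frac1{2\sqrt b}-\frac{2\sqrt b}A\Big)\ge\frac14\sqrt{j/b}.$$
These indices contribute at most
$$\int_b^\infty\frac{e^{-\sqrt{t/b}/4}}t\,dt=2\int_1^\infty\frac{e^{-s/4}}s\,ds\le8 .$$

*Case $j<b$.* Put $\rho=A^{b-j-1}\ge1$. Then $A^{b-j}-1\ge(A-1)\rho$ and $|1-A^{a-j}|\le\rho$. Hence $v_j\ge\sqrt{jb}\,\rho^2((A-1)^2-1)\ge A$. These indices contribute at most $Ne^{-A}<1/2$.

Adding the four contributions proves (EC.1). ∎

## EC.2. Proof of Lemma 1

Take distinct $\beta,\beta'\in\{0,1\}^m$, and let $s$ be the last coordinate in which they differ. Then
$$|(M(\beta-\beta'))_s|\ge|M_{ss}|-\sum_{k<s}|M_{sk}|\ge1.$$
The $2^m$ points $M\beta$ are therefore $1$-separated in the maximum norm. They have norm at most $mS$ and lie in the column space of $M$. Comparing volumes in that space gives $2^m\le(1+2mS)^d\le S^{3d}$. Thus $m\le3d\log S/\log2\le5d\log S$. ∎

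## EC.3. Proof of Theorem 2

We use two consequences of $\partial_vD(u,v)=\sigma(v)-\sigma(u)$. Since $\sigma'\ge1/6$ on $[-5/4,5/4]$ and $\sigma(1)-\sigma(1/2)>1/10$,
$$D(u,u+w)\ge w^2/12\quad(|u|\le1,\ |w|\le1/4),\tag{EC.2}$$
$$D(u,v)\ge(1/2-v)_+/10\quad(u\ge1).\tag{EC.3}$$

Let $a_0=i^\star$. Given $a_k$, let $a_{k+1}$ be a best policy among those with score below $r_{a_k}-1$, if any exists. This defines $a_0,\dots,a_n$ with $n\le\min\{K,R\}$. Every policy has its score in $[r_{a_k}-1,r_{a_k}]$ for exactly one $k$. Put
$$N=\min\{n,\lceil25d\log S\rceil\},\qquad\eta=\big(400d/\Delta^2+80H_N\big)^{-1}.$$
It suffices to show $\mathcal T^\star\le1/\eta$. Suppose not. By Lemma EC.1, there is a distribution $\pi$ on $\mathrm{Alt}$ with
$$\mathbb E_\pi D_{ab}(\theta)\le\eta\qquad\text{for all pairs }(a,b).\tag{EC.4}$$

**Step 1: Close pairs.** Let $\mathcal P_1$ be the set of pairs with $|r_a-r_b|\le1$, and write $h=\theta-\theta_\star$. Let $\mathcal E_1$ be the event that $|h^\top z_e|>\Delta/4$ for some $e\in\mathcal P_1$. If $\mathcal P_1$ contains no pair with $z_e\neq0$, this event is empty.

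Otherwise, the theorem of Kiefer and Wolfowitz (1960), applied in the span of these vectors, gives a distribution $\nu$ on $\mathcal P_1$ such that
$$\max_{e\in\mathcal P_1}(w^\top z_e)^2\le d\sum_e\nu_e(w^\top z_e)^2\qquad\text{for all }w .$$
On $\mathcal E_1$, choose $t\in(0,1)$ with $\max_{e\in\mathcal P_1}|t\,h^\top z_e|=\Delta/4$. Moving $\theta$ toward $\theta_\star$ does not increase any $D_e$. Hence (EC.2) gives
$$\sum_e\nu_eD_e(\theta)\ge\frac1{12}\sum_e\nu_e(t\,h^\top z_e)^2\ge\frac{\Delta^2}{192d}.$$
By (EC.4), $\pi(\mathcal E_1)\le192d\eta/\Delta^2$.

Define $F_k=\theta^\top z_{a_0a_k}$. Let $i=i^\star(\theta)$, and let $J$ be the index with $r_i\in[r_{a_J}-1,r_{a_J}]$. Outside $\mathcal E_1$,
$$\theta^\top z_{a_Ji}\ge r_{a_J}-r_i-\Delta/4 .$$
If $J=0$, the right-hand side is positive, which contradicts the optimality of $i$ under $\theta$. Thus, outside $\mathcal E_1$,
$$J\ge1\qquad\text{and}\qquad F_J=\theta^\top z_{a_0i}-\theta^\top z_{a_Ji}\le1/4.\tag{EC.5}$$

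**Step 2: The first $N$ rungs.** For $k<l$, the pair $(a_k,a_l)$ has true margin above one, and its margin under $\theta$ is $F_l-F_k$. By (EC.3) and (EC.4),
$$\mathbb E_\pi\big(1/2-(F_l-F_k)\big)_+\le10\eta.\tag{EC.6}$$
Let
$$Z=\sum_{k=1}^N\frac1k\big(1/2-(F_k-F_{k-1})\big)_+ .$$
Then $\pi(Z\ge1/4)\le40\eta H_N$. Hence the event $\mathcal G=\mathcal E_1^c\cap\{Z<1/4\}$ has probability at least $1/2$.

On $\mathcal G$, we have $F_k\ge k/2-kZ>k/4$ for $1\le k\le N$. By (EC.5), this forces $J>N$. In particular $n>N$. Therefore $S$ is finite, and
$$25\le N=\lceil25d\log S\rceil<n\le S.$$

**Step 3: The remaining rungs.** Draw $\theta^1,\dots,\theta^N$ independently from $\pi(\cdot\mid\mathcal G)$, with corresponding $F^s$ and $J^s$. For each $s$, consider the path that starts at index $N$ and visits the indices $J^{s'}$, $s'\ne s$, in nondecreasing order. Let $Q_s$ be the sum of $(F^s_k-F^s_l)_+$ over the steps $k\to l$ of this path.

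The path is independent of $\theta^s$. By (EC.6) and $\pi(\mathcal G)\ge1/2$, we get $\mathbb E[Q_s]\le20\eta N\le N/20$. Thus $\mathbb P(Q_s\le N/10)\ge1/2$. Fix a realization in which $I=\{s:Q_s\le N/10\}$ has at least $N/2$ elements.

Relabel the draws so that $J^1\le\dots\le J^N$, and put $J^0=N$. Define
$$M_{sk}=F^s_{J^k}-F^s_{J^{k-1}}=(\theta^s)^\top z_{a_{J^{k-1}}a_{J^k}}\qquad(1\le s,k\le N).$$
This matrix has rank at most $d$ and entries in $[-S,S]$. For $k<s$, the step $J^{k-1}\to J^k$ belongs to the path of $s$. Hence $\sum_{k<s}M_{sk}\ge\sum_{k<s}|M_{sk}|-2Q_s$. For $s\in I$, Step 2 and (EC.5) now give
$$-M_{ss}=F^s_N+\sum_{k<s}M_{sk}-F^s_{J^s}\ge\frac N4-\frac N5-\frac14+\sum_{k<s}|M_{sk}|\ge1+\sum_{k<s}|M_{sk}| .$$
Lemma 1 applies to the principal submatrix indexed by $I$ and yields $N/2\le5d\log S$. This contradicts $N\ge25d\log S$. ∎

## EC.4. Proof of Corollary 1

The upper bound follows from Theorem 2, since $\log(26d)\le Cd$.

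For the lower bound, first take $x_1=0$ and $x_k=\Delta(e_k-e_1)$ for $2\le k\le d$, where the $e_k$ are the coordinate vectors. Let $\theta_\star=e_1$, $B=3$, and $L=2$. This is a ball instance in $\mathcal I$. For $j\ge2$, the alternative $e_1+2e_j$ raises the score of policy $j$ by $2\Delta$ and changes no other score. Since $D(u,v)\le(u-v)^2/8$, the uniform distribution on these alternatives has $\mathbb E D_{ab}\le\Delta^2/(d-1)$ for every pair. Lemma EC.1 gives $\mathcal T^\star\ge(d-1)/\Delta^2$.

This suffices when $\Lambda$ is below an absolute constant. Otherwise, take instance (1) with $N=\lfloor e^{\Lambda/3}\rfloor$. Its number of policies, its score range, and $\log(BL)$ are all at most $N^3\le e^\Lambda$, so it is a ball instance in $\mathcal I$. By Theorem 1, $\mathcal T^\star\ge\log(N+1)/11\ge\Lambda/33$. The harder of the two instances proves the claim. ∎

## EC.5. Proof of Theorem 3

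Let $N=\lfloor c_0\min\{K,R/\log R,d\log S\}\rfloor$ for a small absolute constant $c_0\le1/200$. If $N=0$, use the first instance of EC.4 with gap one. Any $\delta$-PAC experiment has $\mathbb P(\tau=0)\le2\delta\le1/2$, which proves the claim. Now assume $N\ge1$. We show that $\mathbb P(\tau>N/8)\ge1/3$.

**Step 1: The instance.** Let $q=\lfloor(d-1)/3\rfloor\ge d/6$, and split $\mathbb R^{3q}$ into $q$ blocks of size three. Write each $k\in\{1,\dots,N\}$ as $(s-1)q+b$ with $1\le b\le q$, and call $s=s(k)$ its level. Let $y_k,w_k,\phi_k$ vanish outside block $b$, and in that block let
$$y_k=(4^s,0,64^s),\qquad w_k=(4^s,16^s,64^s),\qquad\phi_k=(4^{-s},-4\cdot16^{-s},64^{-s}).$$
Define $\xi_0=0$, $\xi_{2k-1}=\xi_{2k-2}+w_k$, and $\xi_{2k}=\xi_{2k-2}+y_k$. With $g=\log(8N)$, put
$$x_i=-(i,\xi_i)\quad(0\le i\le2N),\qquad\theta_\star=(g,0),\qquad\theta_j=(g,\,2Ng\,\phi_j)\quad(1\le j\le N).$$
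There are $2N+1\le K$ policies. The gap is $g\ge1$, and the range is $2Ng\le R$.

Let $h=\lceil N/q\rceil$ be the number of levels. We may take $B=3Ng$ and $L=6N\cdot64^h$, and then $\Theta$ contains every $\theta_j$. If $S$ is finite, then $h\le1+6c_0\log S$ and $N\le S^{1/4}\log S$, so
$$BL\le54N^3\,64^h\le3456\,S^{7/8}\log^3S .$$
Since $N\ge1$ forces $S\ge1/c_0$, this is at most $S$ when $c_0$ is small enough.

**Step 2: The alternatives.** If $j$ and $k$ belong to different blocks, then $\phi_j^\top y_k=\phi_j^\top w_k=0$. Otherwise, with $\rho=4^{s(k)-s(j)}$,
$$\phi_j^\top y_k=\rho+\rho^3,\qquad\phi_j^\top w_k=\rho-4\rho^2+\rho^3 .$$
Thus $0\le\phi_j^\top w_k\le\phi_j^\top y_k$ for $k\ne j$, while $\phi_j^\top w_j=-2$ and $\phi_j^\top y_j=2$. It follows that $i\mapsto\phi_j^\top\xi_i$ is nondecreasing on the indices $i\ne2j-1$, and
$$\phi_j^\top\xi_{2j-1}\le\tfrac13+\tfrac1{63}-2<-1.$$
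Under $\theta_j$, policy $2j-1$ therefore has a positive score and is the unique best. All other policies keep their true order, with margins at least $g$. On a pair that does not contain $2j-1$, the winning probabilities under $\theta_\star$ and $\theta_j$ differ by at most $e^{-g}=1/(8N)$.

**Step 3: Coupling.** Let $\mathcal E=\{\tau\le N/8,\ \hat i_\tau=0\}$. Let $\mathcal E_j$ be the event that $\mathcal E$ occurs and policy $2j-1$ is never compared. Couple the runs under $\theta_\star$ and $\theta_j$ one comparison at a time. By Step 2 and the $\delta$-PAC property,
$$\mathbb P_{\theta_\star}(\mathcal E_j)\le\mathbb P_{\theta_j}(\mathcal E_j)+\frac N8\cdot\frac1{8N}\le\frac{17}{64}.$$
On $\mathcal E$, at most $N/4$ policies are compared, so at least $3N/4$ of the events $\mathcal E_j$ occur. Hence $\mathbb P_{\theta_\star}(\mathcal E)\le17/48$. Therefore $\mathbb P_{\theta_\star}(\tau\le N/8)\le17/48+1/4<2/3$. ∎

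## EC.6. Proof of Lemma 2

Let $p=\sigma(r_a-r_b)$. Then
$$\mathbb E[H_X]=\sum_{k\ge1}\frac{\mathbb P(X\ge k)}k=\sum_{k\ge1}\frac{(1-p)^k}k=-\log p .$$
Likewise $\mathbb E[H_{X'}]=-\log(1-p)$, which gives the mean. If $|r_a-r_b|\le15$, then $X$ and $X'$ have exponential tails with absolute constants. The measurement uses $X+X'+2$ comparisons, and $Y^2\le4(X+X')$ because $H_k\le2\sqrt k$. ∎

## EC.7. Proof of Theorem 4

**Step 1: Accuracy.** For the analysis, draw the tests of all pairs in advance. The clipped log-odds is a Lipschitz function of the winning probability. By Hoeffding's inequality, all tests are within $1/2$ of their targets except with probability $\delta/5$. Condition on such an outcome, so that $\theta_\star$ is always consistent.

Every pair measured in a round then has a true score difference of at most $4$ in absolute value. Conversely, by (2), each $i\in V$ is measured against every other anchor whose score is within $3$ of $r_i$.

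The coefficients $\alpha$ of a round are determined before its measurements. There are at most $K$ rounds, because each removes a policy from $U$. By Lemma 2 and a union bound, all estimates $\sum_e\alpha_e\bar Y_e$ with $\|\alpha\|_2\le1$ have error at most one, except with probability $\delta/5$. We regard the run as halted at the first violation. Otherwise, every attached policy is within $5$ of its anchor.

**Step 2: Progress.** Suppose $m\ge m_0:=C_0(d+\min\{R,d\log S\})$ for a large absolute constant $C_0$, and suppose $|U|>m$. Fix $W\subseteq U$ with $|W|=m+1$. We claim that at least $m/240$ members $i$ of $W$ are removed whenever $V=W\setminus\{i\}$ and the run is not halted.

Partition the true scores into *cells* $[k,k+1)$, $k\in\mathbb Z$. Let $n_W\le R+2$ be the number of cells occupied by $W$.

*Case 1: $n_W\le m/8$.* Append to each $x_i$, $i\in W$, the indicator vector of its cell, and call the result $\psi_i$. Let $P$ be the orthogonal projector onto the column space of the matrix with rows $\psi_i$. Its trace is at most $d+n_W\le m/4$, so at least $m/2$ indices have $P_{ii}\le1/2$. For such an $i$, put $\alpha_j=P_{ij}/(1-P_{ii})$ for $j\neq i$. Then
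$$\psi_i=\sum_{j\ne i}\alpha_j\psi_j,\qquad\|\alpha\|_2^2=\frac{P_{ii}}{1-P_{ii}}\le1 .$$
The coefficients sum to one on the cell of $i$ and to zero on every other cell.

Let $V=W\setminus\{i\}$. For each cell occupied by $V$, choose the anchor of one of its members. Write $\bar a(j)$ for the anchor chosen for the cell of $j$. This is also defined for $j=i$, and $|r_j-r_{\bar a(j)}|\le3$. The cell sums give
$$z_{i\,\bar a(i)}=\sum_{j\in V}\alpha_j\,z_{j\,\bar a(j)}.$$
Every nonzero term on the right belongs to a measured pair. So the minimum-norm representation has norm at most one, and its estimate has absolute value at most $3+1$. Hence $i$ is attached.

*Case 2: $n_W>m/8$.* Then $m<8(R+2)$, so $m\ge m_0$ forces $m\ge C_0d\log S$. Choose one member of $W$ from every fifteenth occupied cell, starting from the top. This gives policies $p_0,\dots,p_n$ whose scores decrease by more than $14$ at each step, with $m/120-1\le n\le S$.

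Call $s\in\{2,\dots,n\}$ *exceptional* if some $\theta^s\in\Theta$ gives $p_s$ the highest score and satisfies $(\theta^s)^\top z_{p_{k-1}p_k}\ge1$ for all $1\le k<s$. For exceptional $s$, put $M_{sk}=(\theta^s)^\top z_{p_{k-1}p_k}$. Then $\sum_{k\le s}M_{sk}\le0$, so
$$-M_{ss}\ge1+\sum_{2\le k<s}|M_{sk}|.$$
By Lemma 1, applied to the exceptional rows and columns, at most $5d\log S$ indices are exceptional. At least $m/240$ indices in $\{2,\dots,n\}$ are therefore not exceptional.

Take such an index $s$, let $V=W\setminus\{p_s\}$, and let $\theta$ be consistent. Two consecutive anchors with true margin $u$ have margin under $\theta$ at least
$$\max\{1,\ \min\{u,10\}-1\}\ge\tfrac12\min\{u,10\}.$$
For $k<s$, the anchors of $p_{k-1}$ and $p_k$ have true margin above $10$. Summing along the ladder shows that their margin under $\theta$ is at least $5$. By (2), $\theta^\top z_{p_{k-1}p_k}\ge1$. Since $s$ is not exceptional, $p_s$ does not have the highest score under $\theta$. Hence $p_s$ is discarded unless it is attached. This proves the claim.

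Now draw $V$ uniformly and then draw $i$ uniformly from $U\setminus V$. Given $W=V\cup\{i\}$, the policy $i$ is uniform on $W$. So each round multiplies the expected size of $U$ by at most $1-1/480$, where a halted run counts as size zero. If $|U|\le m$, one round empties $U$. Except with probability $\delta/5$, the rounds therefore end with $m\le\bar m:=2\min\{K,m_0\}$.

**Step 3: Selection.** The best policy is never discarded, because $\theta_\star$ is consistent. Every attached policy satisfies $|r_i-r_{b(i)}|\le7$. Since $r_{i_0}\le r_{i^\star}\le r_{b(i^\star)}+7$, the best policy is kept. Every kept policy has $0\le r_{i_0}-r_{b(i)}\le8$, and hence $|r_i-r_{i_0}|\le15$. Thus Lemma 2 applies to all the final measurements.

A finite set of vectors in $\mathbb R^d$ has a design $\nu$ with support of size $O(d\log d)$ such that $\max_z(w^\top z)^2\le2d\sum_z\nu_z(w^\top z)^2$ for all $w$ (Lattimore et al. 2020). Apply this to the vectors $z_{ii_0}$ of the kept policies. In phase $k$, take $\lceil n_k\nu_z\rceil$ measurements of $z$, where $n_k=Cd4^k\log(Kk^2/\delta)$. Each least-squares error is sub-Gaussian with variance proxy $O(d/n_k)$, which gives the required accuracy.

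Except with probability $\delta/5$, all phases are accurate. The experiment then returns $i^\star$, at the latest in the first phase with $2^{2-k}<\Delta$.

**Step 4: Cost.** A round of size $m$ makes $O(m\ell)$ tests and $O(m\ell)$ measurements. All rounds together produce $O(\bar m\ell)$ anchors. The tests, including those for screening, therefore use $O(\bar m\ell^3)$ comparisons. The number of measurements is at most
$$C\bar m\ell^2+C\frac d{\Delta^2}\log\frac{K\log(4/\Delta)}\delta .$$
By Lemma 2 and a Chernoff bound, they use at most a constant multiple of this many comparisons, except with probability $\delta/5$.

The five failure probabilities sum to $\delta$. The experiment does not use $\Delta$ or $R$, and the argument for a correct answer applies to every $\theta_\star\in\Theta^\circ$. Hence it is $\delta$-PAC. ∎

## EC.8. Proof of Proposition 1

Let $p\in(0,1)^{\mathcal P}$ be the vector of true winning probabilities. For a policy $i$, frequencies $q$, and weights $w\ge0$, define
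$$\Gamma_i(q,w)=\inf\Big\{\sum_{e\in\mathcal P}w_e\,\mathrm{kl}\big(q_e,\sigma(\theta^\top z_e)\big):\theta\in\Theta^\circ,\ i^\star(\theta)\ne i\Big\}.$$
In epoch $k=1,2,\dots$, compare every pair $k^2$ times to obtain frequencies $q$. Choose $(i,\omega)$ maximizing $\Gamma_i(q,\omega)$ over policies and $\omega\in\Omega$; the maximum exists by upper semicontinuity. Then make $n_e=\lceil2^k\omega_e\rceil+k^2$ new comparisons of each pair $e$, with frequencies $q'$. Stop and return $i$ if
$$\Gamma_i(q',n)>\beta_k:=\log(2k^2/\delta)+|\mathcal P|\log(2^k+k^2+2).$$

A wrong answer requires $\sum_en_e\,\mathrm{kl}(q'_e,p_e)>\beta_k$. Given $n$, each value of $q'$ has probability at most $\exp(-\sum_en_e\,\mathrm{kl}(q'_e,p_e))$, and there are $\prod_e(n_e+1)$ values. Epoch $k$ therefore errs with probability at most $\delta/(2k^2)$, so the experiment is $\delta$-PAC.

Write $\mathrm{kl}$ as cross-entropy minus entropy. This shows that, for each $\varepsilon>0$, every $q$ close enough to $p$ satisfies
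$$(1-\varepsilon)\,\mathrm{kl}(p_e,\lambda)-\varepsilon\le\mathrm{kl}(q_e,\lambda)\le(1+\varepsilon)\,\mathrm{kl}(p_e,\lambda)+\varepsilon\qquad\text{for all }e\text{ and }\lambda\in(0,1).$$
Also, $\Gamma_i(p,\cdot)=0$ for $i\ne i^\star$, while $\max_\omega\Gamma_{i^\star}(p,\omega)=1/\mathcal T^\star\in(0,\infty)$. Hence there is a neighborhood of $p$ such that, when it contains both $q$ and $q'$, we have $i=i^\star$ and $\Gamma_i(q',n)\ge2^k/(2\mathcal T^\star)$. By Hoeffding's inequality, this fails with probability at most $4|\mathcal P|e^{-\gamma k^2}$, where $\gamma>0$ does not depend on $\delta$.

Let $k_\delta$ be the first index from which $2^k/(2\mathcal T^\star)>\beta_k$ always holds. Then $2^{k_\delta}\le(4+o(1))\mathcal T^\star\log(1/\delta)$. Epoch $k$ costs at most $2^k+|\mathcal P|(2k^2+1)$ comparisons, so the epochs up to $k_\delta$ cost at most $(8+o(1))\mathcal T^\star\log(1/\delta)$. An epoch $k>k_\delta$ is reached with probability at most $4|\mathcal P|e^{-\gamma(k-1)^2}$, so the later epochs contribute $O(1)$ in expectation. ∎
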